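# Consistency of Beam Search With Respect to Its Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Beam search can fail to terminate on a language model that puts all of its probability on finite sequences, and experiments suggest that a wider beam reduces this failure. We ask which sets of widths can be the ones at which beam search terminates on a single fixed model, and we call this set the model's *spectrum*. For finite-state softmax models we give three exact answers. For almost all parameters the spectrum is cofinite, and every cofinite set occurs on an open set of parameters. For *flat* models, in which prefixes of equal length have comparable probabilities, the spectra are exactly the sets decidable in linear space. For arbitrary models with rational probabilities, the spectra are exactly the recursively enumerable sets. For example, there is a finite-state model with nine tokens on which beam search terminates precisely when its width is prime.

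## 1 Introduction

A decoding algorithm is *inconsistent* with respect to a language model when it can run forever although the model assigns probability one to finite sequences. Welleck et al. (2020) introduced this notion and showed that beam search can be inconsistent. They also proposed a self-terminating model, later relaxed by Choi et al. (2023), on which beam search is consistent at every width. On ordinary trained models, they observed that non-termination becomes rarer as the width grows. In this paper, we determine how consistency can depend on the width.

It is known that a wider beam can return a worse output (Cohen and Beck, 2019), and there are small search spaces in which width two does worse than width one (Lemons et al., 2022). To our knowledge, the set of all widths at which one model is consistent has not been studied. We call it the spectrum, by analogy with the set of sizes of the finite models of a logical sentence (Jones and Selman, 1974).

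We first show that widening typically succeeds in the end. This holds for almost every finite-state model, and for every contractive recurrent network that is not flat. No further monotonicity holds, since any finite pattern of failures can persist under perturbation of the parameters.

Our main finding is that, without a genericity assumption, the only restriction on the spectrum of a finite-state model is that it can be enumerated. For flat models, the exact restriction is decidability in linear space.

Earlier computability results for language models use an unbounded hidden state (Chen et al., 2018), or a decoder that reads back an unbounded string (Schuurmans et al., 2024; Lewandowski et al., 2026). Here the model is one fixed finite automaton, and the input to the computation is the width. The main difficulty is that a wide beam begins with a long exhaustive search, which visits every reachable state, including those meant to signal acceptance. The beam must therefore organize itself from scratch while finishing too few sequences to stop.

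## 2 Background

### 2.1 Language Models

Let $V=W\cup\{\langle\mathrm{eos}\rangle\}$ be a vocabulary with $d=|W|\ge 8$ ordinary tokens. We fix a context and omit it from the notation. The *score* of a prefix $w$ is $s(w)=\sum_t\log p(w_t\mid w_{<t})$.

All of our models satisfy $\log p(v\mid w)\ge -B$ for a constant $B$. This holds for a softmax model with bounded hidden states, and it implies that the model itself terminates with probability one.

**Definition 2.1 (Finite-state model).** A finite-state model has a finite state set $Q$, an initial state, a transition function $Q\times W\to Q$, and a strictly positive distribution $p(\cdot\mid q)$ on $V$ for each $q\in Q$. It is *rational* if all of these probabilities are rational.

This is a recurrent softmax model with one-hot hidden states. Unlike Welleck et al., we do not require every pair of tokens to be dependent.

**Definition 2.2 (Flat model).** A model is flat if $|s(w)-s(w')|$ is bounded over all $n$ and all $w,w'\in W^n$.

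### 2.2 Beam Search

We follow Definition A.2 of Welleck et al. (2020).

**Definition 2.3 (Beam search).** The beam initially holds the empty prefix. At each step, the *candidates* are all one-token extensions of the hypotheses in the beam. The $k$ highest-scoring candidates are selected, or all of them if there are fewer than $k$. Selected candidates ending in $\langle\mathrm{eos}\rangle$ are *finished*, and the other selected candidates form the next beam. The search terminates once at least $k$ hypotheses have finished in total.

In a finite-state model, we break ties by a fixed order on pairs (state of the parent, token), and then lexicographically. This convention is used only for upper bounds on complexity. Our constructions work under every tie-breaking rule.

**Definition 2.4 (Spectrum).** The spectrum of a model is the set of widths $k\ge1$ at which beam search terminates.

## 3 Consistency of a Wide Beam

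We first give a condition under which all large widths are consistent.

**Definition 3.1 (Diffuse model).** A model is diffuse if, for every $R$, the largest fraction of $W^n$ with scores in one interval of length $R$ tends to zero as $n\to\infty$.

**Theorem 3.1.** *On a diffuse model, beam search of every sufficiently large width $k$ terminates within $\log_d k+|V|+1$ steps.*

*Proof.* Let $t_0$ be the first step with at least $k$ candidates. Nothing is pruned earlier, so $d^{t_0-1}\le k$, and $t_0\to\infty$ as $k\to\infty$.

Consider a step $t\in[t_0,t_0+d+1]$ with at least $k$ candidates, and let $\sigma$ be the lowest selected score. A parent with score above $\sigma+B$ has all $d+1$ of its children selected. A parent with score below $\sigma$ has none selected. Since $|W^{t-1}|\le d^{d+1}k$, diffuseness shows that there are only $o(k)$ other parents.

Hence $k/(d+1)-o(k)$ parents have all of their children selected, and at least that many hypotheses finish. The next step has at least $dk-o(k)\ge k$ candidates, so the argument repeats. Over $d+2$ steps, at least $k$ hypotheses finish. ∎

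We say that a model is *forgetful* if there is a constant $D$ such that $|\log p(w\mid x)-\log p(w\mid x')|\le D$ for all $w,x,x'\in W^*$. Positive $n$-gram models are forgetful. So are bounded recurrent networks whose transition maps are contractions, because the per-token differences decay geometrically.

**Lemma 3.2.** *Every forgetful model that is not flat is diffuse. For each finite-state transition function, Lebesgue-almost every choice of probabilities gives a diffuse model.*

Cofiniteness is the only constraint on a typical spectrum.

**Theorem 3.3 (Typical models).** *For each finite-state transition function, the spectrum is cofinite for almost every choice of probabilities. Conversely, for every cofinite set $A$, some transition function has spectrum $A$ on a nonempty open set of probabilities.*

The first statement follows from Theorem 3.1 and Lemma 3.2. The lemma and the converse are proved in Appendix A.

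## 4 Prescribing the Consistent Widths

We now drop genericity. Both theorems below hold for each fixed vocabulary with $|V|\ge9$.

**Theorem 4.1 (Flat models).** *A set of positive integers is the spectrum of a flat finite-state model if and only if membership of $k$ is decidable in deterministic space $O(\log k)$, that is, in linear space on binary inputs. The model can be chosen rational.*

**Theorem 4.2 (All models).** *A set of positive integers is the spectrum of a rational finite-state model if and only if it is recursively enumerable.*

The construction first elects one hypothesis as a leader. The leader then uses the other hypotheses as counters, and finally replaces the whole beam in a single step.

### 4.1 Ranking by Height

Put $\lambda_i=1/(d+i/4)$ for $i=1,2,3$. For a large integer $N$, define $\rho$ and $\alpha$ by

$$\rho=\frac{N+1}{N},\qquad \rho^\alpha=\frac{N+2}{N+1}.$$

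Then $0<\alpha<1$. Moreover, $\alpha$ is irrational, since $N+1$ is coprime to $N(N+2)$.

Each state $q$ has an integer *base height* $h(q)\in[0,25]$, and is of class 1, of class 2, or final.

- From a state $q$ of class $i$, an ordinary token leading to $q'$ has probability $\lambda_i\rho^{\,h(q')-h(q)+\sigma}$, and $\langle\mathrm{eos}\rangle$ receives the remainder. The *shift* $\sigma$ is zero, except on certain class-2 transitions where it is $\alpha$ or $\alpha-1$. A class-2 state never leads directly to a class-1 state.
- Each class has a *junk* state $\mathsf J_i$ of base height 0, all of whose ordinary transitions are loops.
- A final state gives $\langle\mathrm{eos}\rangle$ probability $\lambda_3$. Each ordinary token has probability $(1-\lambda_3)/d<\lambda_3$ and leads to $\mathsf J_1$.

All of these probabilities are rational. A rule $q\to q_1,\ldots,q_j$ lists the states reached by the first $j$ ordinary tokens. Unless stated otherwise, the remaining tokens lead to the junk state of the class of $q$. The *offset* of a hypothesis is the sum of its shifts, and its *height* is its offset plus the base height of its state.

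A run begins in *epoch 1*. A hypothesis is *regular* in epoch $i$ if every transition it has made during that epoch was an ordinary transition from a class-$i$ state. It is *safe* if, in addition, its current state has class $i$. A run may later enter *epoch 2*, starting from a beam of regular hypotheses that are all in class-2 states. Throughout epoch 2 we will maintain that the beam is regular and that all candidates have offsets in $(-1,2)$.

**Lemma 4.3.** *For large $N$, all probabilities are positive, and regular candidates are ranked by height, above all other candidates. Moreover:*

*(a) If the beam contains at least $k/d$ safe hypotheses, the next step selects $k$ regular hypotheses.*

*(b) If the beam consists of $k$ regular hypotheses in final states, the search terminates at the next step.*

*Proof.* All exponents of $\rho$ in the transition probabilities are bounded. As $N\to\infty$, the ordinary probabilities in class $i$ therefore tend uniformly to $\lambda_i$, and the $\langle\mathrm{eos}\rangle$ probability tends to $i\lambda_i/4<\lambda_3$. By telescoping, regular candidates have probability $\rho^{\text{height}}$ times a common factor, and their heights are bounded.

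In epoch 1, the common factor at step $t$ is $(1+o(1))\lambda_1^t$, uniformly in $t$. Any other candidate consists of a regular prefix, one transition of probability at most $\lambda_2+o(1)$, and further transitions of probability at most $\lambda_1$. It therefore ranks lower.

In epoch 2, an irregular candidate has a regular parent and a last transition of probability at most $\lambda_3+o(1)<\lambda_2$. It again ranks lower.

Part (a) follows because a safe hypothesis has $d$ regular children. In (b), the $k$ extensions by $\langle\mathrm{eos}\rangle$ outrank all others, because $\lambda_3>(1-\lambda_3)/d$. ∎

### 4.2 Electing a Leader

Call a beam *ready* if it consists of one regular hypothesis in state $\mathsf L$ and $k-1$ regular hypotheses in state $\mathsf P$. We reach a ready beam using the following class-1 states, with $\mathsf M$ as the initial state.

| State | $\mathsf S$ | $\mathsf T$ | $\mathsf U,\mathsf U'$ | $\mathsf M,\mathsf M'$ | $\mathsf P$ | $\mathsf L$ |
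|---|---|---|---|---|---|---|
| Base height | 20 | 21 | 22 | 23 | 24 | 25 |

The rules are

$$\mathsf M\to\mathsf L,\mathsf M',\mathsf T;\qquad \mathsf U\to\mathsf P,\mathsf U';$$

$$\mathsf M'\to\mathsf M,\mathsf U;\qquad \mathsf U'\to\mathsf U,\mathsf U;\qquad \mathsf T\to\mathsf U.$$

The unlisted children of these five states, and all children of $\mathsf S$, have state $\mathsf S$.

The rules for $\mathsf L$ and $\mathsf P$ are given in §4.3. For now we need three of their properties:

- All proper descendants of $\mathsf L$ and $\mathsf P$ have base height below 20.
- All descendants of a regular $\mathsf P$ by ordinary tokens are safe.
- $\mathsf L$ has two listed children.

**Lemma 4.4.** *For every $k\ge1$, the search reaches a ready beam after finishing fewer than $k/3$ hypotheses.*

*Proof.* Suppose that, at an even time, the beam has one $\mathsf M$ and $n-1$ copies of $\mathsf U$. Initially $n=1$. In decreasing order, the next candidates above height 20 are

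$$\mathsf L,\quad (n-1)\text{ copies of }\mathsf P,\quad \mathsf M',\quad (n-1)\text{ copies of }\mathsf U',\quad \mathsf T.$$

If $n=k$, the next beam is ready. If $2n<k$, all of these candidates survive. In the remaining case, exactly $k-n$ of the primed candidates survive, including $\mathsf M'$, and $\mathsf T$ does not. So for $n<k$, two steps replace $n$ by

$$\varphi(n)=\begin{cases}2n+1,&2n<k,\\ 2(k-n),&2n\ge k.\end{cases}$$

This variant of Monge's shuffle maps $\{1,\ldots,k-1\}$ into $\{2,\ldots,k\}$. It is injective, since its two branches take values of different parity. As 1 is not a value of $\varphi$, the orbit of 1 cannot repeat, and so it reaches $k$.

It remains to count the finished hypotheses. Call a hypothesis *suspect* if it is a listed child of an $\mathsf L$ or descends from such a child. Every other member of the beam is safe. Let $a_t$ be the number of suspects in the beam at time $t$, and let $b_t$ be the number of copies of $\mathsf S$.

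We claim that $a_t\le b_t$ until the beam is ready. Both are initially zero. Before it is ready, the beam contains at most one $\mathsf L$, and it contains $\mathsf M$ or $\mathsf M'$. The next step thus has at most $da_t+2$ unfinished suspect candidates, and at least $db_t+d-3$ candidates in state $\mathsf S$. If any suspect is selected, then all of the latter are selected. This proves the claim by induction.

At least half of the beam is therefore safe. Let $m_t$ be its size. Once $m_t\ge2k/d$, Lemma 4.3(a) keeps the beam full and nothing more finishes. Before that, each step finishes at most $m_t$ hypotheses and gives $m_{t+1}\ge dm_t/2\ge4m_t$. The total is less than $(2k/d)(4/3)\le k/3$. ∎

### 4.3 Counting With Hypotheses

We next let the leader operate on counters represented by the other hypotheses. This idea comes from population protocols (Angluin et al., 2006). Here the only available interaction is pruning.

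New states in this subsection have base height 7, unless another value appears in brackets. From a ready beam we apply

$$\mathsf L\to\mathsf X[9],\ \text{leader}[8];\qquad \mathsf P\to\text{pebble}.$$

A *dummy* is a non-final state with only junk children. The state $\mathsf X$ is either final or a dummy. At width 1 only $\mathsf X$ survives, so this choice determines whether 1 belongs to the spectrum.

From now on, let $k\ge2$. The beam consists of one leader, $k-2$ pebbles, and one hypothesis with no listed children. We preserve this form from one two-step *round* to the next. At least $k-1$ hypotheses will always be safe, so nothing finishes.

Each pebble has one of finitely many *colors*, initially color 1. Rounds follow a fixed cycle with one round for each color, and the states of the leader and the pebbles record the position in this cycle. A pebble has one listed child, of the same color. In the round for color $i$, pebbles of that color drop to base height 3 on the first step and return to 7 on the second. An idle leader has one listed child per step.

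The leader's state also holds an instruction of the form

> If there is a pebble of color $i$, replace one such pebble by a pebble of color $j$ and go to $a$. Otherwise go to $b$.

The leader waits for the round for color $i$ and then applies

$$\begin{aligned}
\text{first step: }&\ \text{leader}\to\text{yes}[5],\ \text{no},\ \text{dummy};\\
\text{second step: }&\ \text{yes}\to\text{leader}_a,\ \text{pebble}_j,\ \text{dummy};\qquad \text{no}\to\text{leader}_b[5].
\end{aligned}$$

**Lemma 4.5.** *These rules execute the instruction correctly. A finite program of such instructions can decide, for $k\ge2$, any property of $k$ that is decidable in space $O(\log k)$.*

*Proof.* Listed candidates outrank junk, so all of them survive an idle round.

In the first step of an instruction there are $k+1$ listed candidates, and exactly one of lowest height is pruned. If a pebble of color $i$ exists, such a pebble is pruned. The second step then has $k+1$ listed candidates again, and it prunes $\text{leader}_b$. If there is no such pebble, the first step prunes *yes*, and $\text{leader}_b$ survives. In both cases the beam returns to the required form.

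We use the following standard result (Fischer et al., 1968). A property decidable in space $O(\log k)$ is decidable by a deterministic machine with finitely many counters, which starts with $k$ in one counter and keeps every counter $O(k)$.

Represent a counter value $x$ by $\lfloor x/c\rfloor$ pebbles of one color, and keep $x\bmod c$ in the leader's state. A further color serves as a pool. For a large constant $c$, the $k-2$ pebbles suffice for all large $k$. The input is loaded by counting the pebbles as they leave color 1. The finitely many smaller widths are recognized during this count and answered from a table. ∎

### 4.4 Replacing the Beam

One leader cannot change $k$ hypotheses at once by these instructions. Instead it starts a population that doubles until its offspring fill the beam.

We add states $\mathsf F$ and $\mathsf G$ of the current class, with base heights 10 and 11. We also add target states $\mathsf P^*$ and $\mathsf L^*$, with base heights 12 and 13. The targets are both final or, in epoch 1, may both have class 2. The rules are

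$$\text{leader}\to\mathsf G,\ f_0\text{ copies of }\mathsf F;\qquad \mathsf G\to\mathsf L^*,\mathsf G;$$

$$\mathsf F\to 2\text{ copies of }\mathsf F,\ 6\text{ copies of }\mathsf P^*.$$

**Lemma 4.6.** *For $k\ge2$, the leader can choose $f_0\in\{2,3\}$ so that the beam comes to consist of one regular $\mathsf L^*$ and $k-1$ regular copies of $\mathsf P^*$, with nothing finishing on the way.*

*Proof.* Consecutive terms of $2,3,4,6,8,12,\ldots$ have ratio at least $4/3$. Hence the interval $\big((k-2)/8,\,(k-2)/6\big]$ contains at most one of them. Choose $f_0$ so that no number $f_02^j$ lies in this interval. The leader can compute this choice by returning all pebbles to color 1 and using Lemma 4.5.

The four new states outrank all pebbles and junk. Suppose that the beam contains $\mathsf G$ and $f$ copies of $\mathsf F$. If $6f\ge k-1$, the next beam has the required form.

If $8f\le k-2$, all $8f+2$ listed children of these hypotheses survive, and $f$ doubles. The new beam has only $6f+1\le3k/4$ unsafe members, so Lemma 4.3(a) continues to apply.

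The choice of $f_0$ excludes every value of $f$ between these two cases. Finally, if the initial copies of $\mathsf F$ do not all fit, then $f=k-1$ and the first case applies at once. ∎

### 4.5 Unbounded Counters

In class 2 we also use offsets. At the start of each round, the leader and all pebbles will have offsets in $[0,1)$. Such offsets do not alter the comparisons in §4.3, where the relevant base heights differ by at least 2. They do not affect §4.4 either, since its four new states share one offset and lie above all pebbles.

A new pebble inherits the leader's offset. We reserve some colors as *markers*, each held by at most one pebble, so that a marker stores a real number. For each marker color we add a comparison round to the cycle. On the first step of this round, the marker has an extra listed child, a dummy of base height 3. If the leader is idle, there are still at most $k$ listed candidates.

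To compare its offset $x$ with the offset $y\ne x$ of an existing marker, the leader applies

$$\begin{aligned}
\text{first step: }&\ \text{leader}\to\text{yes}[3],\ \text{no};\\
\text{second step: }&\ \text{yes}\to\text{leader}_a,\ \text{dummy};\qquad \text{no}\to\text{leader}_b[5].
\end{aligned}$$

The first step has $k+1$ listed candidates, and it prunes the lower of *yes* and the marker's dummy. If *yes* survives, the second step has $k+1$ listed candidates and prunes $\text{leader}_b$. Thus the program goes to $a$ if $x>y$, and to $b$ if $x<y$.

The leader can also *advance* its offset. It compares with a marker holding its initial offset 0, but puts the shift $\alpha-1$ on the transition to *yes* and the shift $\alpha$ on the transition to *no*. Then *yes* survives exactly when $x+\alpha>1$, and the surviving leader has offset $x+\alpha\bmod1$.

During an advance, all offsets lie in $(-1,2)$. Junk stays below height 2, listed candidates stay above height 2, and $\text{leader}_b$ stays below height 7. The pruning argument therefore remains valid, and the assumptions on epoch 2 are maintained.

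After $t$ advances, the leader's offset is $x_t=t\alpha\bmod1$. These numbers are distinct, so neither an advance nor a comparison with an earlier offset produces a tie.

**Lemma 4.7.** *A finite program that can advance through $x_0,x_1,\ldots$, store values in finitely many markers, and compare the current value with earlier stored values can simulate any fixed number of unbounded counters.*

The proof is in Appendix B.

### 4.6 Proofs of the Characterizations

*Proof of Theorem 4.1.* Let $A$ be decidable in space $O(\log k)$. Combine the election with a class-1 program that decides $A$, and make $\mathsf X$ final exactly when $1\in A$. This settles width 1, so let $k\ge2$.

If $k\in A$, the leader applies Lemma 4.6 with final targets, and the search terminates by Lemma 4.3(b). If $k\notin A$, the leader idles forever, and fewer than $k/3$ hypotheses ever finish.

This model has no shifts, and every path leaves a final state at most once. Each word of $W^t$ therefore has probability within a constant factor of $\lambda_1^t$, so the model is flat.

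Conversely, consider a flat finite-state model. All reachable cycles have the same mean log-probability $\gamma$, since repeating two cycles with different means would violate flatness. Deleting a cycle from a path does not change $s(w)-\gamma|w|$, so this quantity takes finitely many values on $W^*$.

Classify hypotheses by this value and by their state. The counts of these finitely many types, together with the number of finished hypotheses, determine the same data at the next step. They occupy $O(\log k)$ bits and can be updated in that space. There are $k^{O(1)}$ possible configurations, so a simulation with a step counter decides termination in space $O(\log k)$. ∎

*Proof of Theorem 4.2.* Beam search on a rational model can be simulated exactly, so its spectrum is recursively enumerable.

Conversely, let $A$ be recursively enumerable. There is a machine with finitely many unbounded counters that halts on input $k$ exactly when $k\in A$ (Minsky, 1967).

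Begin with the election, and treat width 1 as before. For $k\ge2$, the class-1 program applies Lemma 4.6 with class-2 targets. These targets play the roles of $\mathsf L$ and $\mathsf P$ in a class-2 copy of §4.3, in which $\mathsf X$ is a dummy. This begins epoch 2.

The new leader reserves a constant number of pebbles for markers. By counting the others, it loads $k$ into an unbounded counter, and it then simulates the machine by Lemma 4.7. The finitely many widths with too few pebbles are answered from a table.

On acceptance, the leader applies Lemma 4.6 with final targets, and the search terminates. Otherwise nothing finishes after the election, and the search runs forever. ∎

**Corollary 4.8.** *There is a flat model with nine tokens whose spectrum is the set of primes. There is also a rational finite-state model on which no computable length limit $L(k)$ separates the terminating runs from the non-terminating ones.*

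*Proof.* Trial division uses space $O(\log k)$. For the second statement, take an undecidable spectrum. A computable limit would decide it. ∎

**Other stopping rules.** Some implementations stop when the best candidate is finished (see Huang et al., 2017). Theorems 4.1 and 4.2 hold unchanged for this rule, since the best candidate in our constructions is regular until the accepting step.

The experiments of Welleck et al. stop at the first finished hypothesis. Under that rule, every width $k\ge|V|$ terminates at the first step. This is the only restriction on the spectrum, because the construction for Theorem 3.3 finishes nothing at a rejected width $k\le d$.

## 5 Future Directions

Our results are theoretical, and the widths required by the proof of Theorem 3.1 are far larger than those used in practice. It would be useful to find a property of trained models that explains the improvement already seen between widths two and four. It is also open whether forgetful flat models can realize every linear-space spectrum. Our constructions are not claimed to be $n$-gram models, and the flat $n$-gram case is a natural place to start.

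## 6 Conclusion

We studied the set of widths at which beam search is consistent on a fixed model. For finite-state softmax models, the possible sets are the cofinite sets in the typical case, the linear-space sets in the flat case, and the recursively enumerable sets for rational models in general. Widening the beam eventually succeeds on a typical model, but behavior at finitely many widths implies nothing about any other width.

## References

- D. Angluin, J. Aspnes, Z. Diamadi, M. Fischer, and R. Peralta. 2006. Computation in networks of passively mobile finite-state sensors. *Distributed Computing*, 18.
- Y. Chen, S. Gilroy, A. Maletti, J. May, and K. Knight. 2018. Recurrent neural networks as weighted language recognizers. *NAACL*.
- E. Choi, K. Cho, and C. Lee. 2023. A non-monotonic self-terminating language model. *ICLR*.
- E. Cohen and C. Beck. 2019. Empirical analysis of beam search performance degradation in neural sequence models. *ICML*.
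- P. Erdős. 1945. On a lemma of Littlewood and Offord. *Bulletin of the AMS*, 51.
- P. Fischer, A. Meyer, and A. Rosenberg. 1968. Counter machines and counter languages. *Mathematical Systems Theory*, 2.
- L. Huang, K. Zhao, and M. Ma. 2017. When to finish? Optimal beam search for neural text generation (modulo beam size). *EMNLP*.
- N. Jones and A. Selman. 1974. Turing machines and the spectra of first-order formulas. *Journal of Symbolic Logic*, 39.
- S. Lemons, C. Linares López, R. Holte, and W. Ruml. 2022. Beam search: Faster and monotonic. arXiv:2204.02929.
- A. Lewandowski, M. Machado, and D. Schuurmans. 2026. Universal computation is intrinsic to language model decoding. arXiv:2601.08061.
- M. Minsky. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.
- D. Schuurmans, H. Dai, and F. Zanini. 2024. Autoregressive large language models are computationally universal. arXiv:2410.03170.
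- V. T. Sós. 1958. On the distribution mod 1 of the sequence $n\alpha$. *Ann. Univ. Sci. Budapest. Eötvös Sect. Math.*, 1.
- S. Welleck, I. Kulikov, J. Kim, R. Y. Pang, and K. Cho. 2020. Consistency of a recurrent language model with respect to incomplete decoding. *EMNLP*.

## A Proofs for Section 3

**Proof of Lemma 3.2.** We use the antichain argument of Erdős (1945). In a uniformly random word of $W^n$, we find disjoint *active* blocks, each with two equally likely values, such that:

- the number $r$ of active blocks tends to infinity in probability;
- switching an active block does not change which blocks are active;
- switching any one of them to its better value raises the score by at least a fixed $\Delta>0$.

Condition on everything except these $r$ binary choices. The choices that give a score in an interval of length less than $\Delta$ form an antichain. By Sperner's theorem, their probability is at most $2^{-r}\binom{r}{\lfloor r/2\rfloor}=O(r^{-1/2})$. An interval of length $R$ is covered by boundedly many such intervals, so the model is diffuse.

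*Forgetful models.* If the model is not flat, choose $u,u'$ of equal length with $s(u)-s(u')\ge4D+1$. Since $s(xuy)$ is within $2D$ of $s(x)+s(u)+s(y)$, replacing $u'$ by $u$ anywhere raises the score by at least 1. Cut the word into consecutive blocks of length $|u|$, and call a block active if it is $u$ or $u'$.

*Finite-state models.* Choose a state $q$ in each closed strongly connected component. Take two first-return loops at $q$ that begin with different tokens, and let $u,u'$ be powers of them with equal length. The first transition of $u$ does not occur in $u'$. Hence $p(u\mid q)\ne p(u'\mid q)$ for almost all probabilities.

Scan the random word from the left. Whenever the automaton is at a chosen $q$ and no block is in progress, let the next $|u|$ tokens form a block. Call it active if it is $u$ or $u'$. Both values return to $q$, so a switch leaves the rest of the scan unchanged. A uniformly random infinite word almost surely enters a closed component and visits its chosen state infinitely often. Each block there is active with a fixed positive probability, so $r\to\infty$ in probability. ∎

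**Proof of the converse in Theorem 3.3.** Suppose that $A$ contains every $k>K$, where $K\ge1$. Choose $m$ with $d^m>K$, and put $\lambda=1/(d+1/4)$.

For $t\le m$, give the $i$-th word of $W^t$ in lexicographic order the height $-i$. For $m<t\le2m+1$, give every length-$t$ extension of the $i$-th word of $W^m$ the height $\min(i,K+1)$. A transition from height $h$ to height $h'$ has probability $\lambda\rho^{h'-h}$, where $\rho>1$, and $\langle\mathrm{eos}\rangle$ receives the remainder.

The states are the words of length at most $2m$, together with two absorbing states. At length $2m+1$, extensions of the $i$-th word of $W^m$ enter *exit* if $i\in A$ and *trap* otherwise. In *trap*, each ordinary token has probability $\lambda$. In *exit*, $\langle\mathrm{eos}\rangle$ has probability $0.5$, one ordinary token has probability $0.4$, and the others share the remainder equally.

Fix $\delta>0$ with $(4m+2)\delta<\log2$. Take $\rho$ close to 1 and a small neighborhood of these probabilities, so that:

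- outside *exit*, ordinary log-probabilities are within $\delta$ of $\log\lambda$, and $p(\langle\mathrm{eos}\rangle\mid q)<\lambda/2$;
- at each length up to $2m+1$, greater height implies greater score;
- the probabilities in *exit* change by less than $0.01$.

Through step $2m+1$, all ordinary candidates outrank all $\langle\mathrm{eos}\rangle$ candidates. The beam at time $m$ consists of the first $\min(k,d^m)$ words. If $k\le K$, descendants of the $k$-th word then rank highest, and they fill the beam within $m$ steps. If $k>K$, the best hypothesis at time $2m+1$ descends from a word with index above $K$.

For $k\in A$, the best hypothesis at time $2m+1$ is therefore in *exit*. The best hypothesis of each later beam is also in *exit*, and its extension by $\langle\mathrm{eos}\rangle$ is a best candidate. Every step finishes a hypothesis, so the search terminates.

For $k\notin A$, the whole beam enters *trap*. We show by induction that ordinary candidates continue to outrank all $\langle\mathrm{eos}\rangle$ candidates. Subtract $t\log\lambda$ from the scores at time $t$, and let $b$ be the best score at time $t-m$. After $j\le m$ further steps, at least $\min(k,d^j)$ hypotheses in the beam have score at least $b-j\delta$, and none has score above $b+j\delta$. As $d^m>k$, the scores at time $t$ differ by at most $2m\delta$. The choice of $\delta$ now gives the claim at step $t+1$.

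Hypotheses thus finish only at steps $t$ with $d^t<k$, and at most $d^{t-1}$ finish at such a step. Their total is less than $k$, so the search does not terminate. ∎

## B Proof of Lemma 4.7

After each advance, the program compares $x_t$ with every marker. It can therefore keep the order of all stored values and of $x_t$ in its finite state. In particular, it can test whether $x_t$ lies in an arc of the circle $\mathbb R/\mathbb Z$ whose endpoints are stored.

**Records.** Among the positive indices read so far, let $x_a$ be the smallest value and $x_b$ the largest. The program stores both. Let $I$ be the open arc from $x_b$ through 0 to $x_a$. A *record* is the next visit to $I$, and it updates $a$ or $b$.

The next record occurs at time $a+b$. This fact is familiar from the three-distance theorem (Sós, 1958), and we include a proof. Clearly $x_{a+b}=x_a+x_b\bmod1$ lies in $I$. Suppose that $\max(a,b)<t<a+b$ and $x_t<x_a$. Then $x_{t-a}=1+x_t-x_a$, and this is less than $x_b$ because $1\le t-a<b$. Consequently

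$$x_{a+b-t}=x_b-x_{t-a}<x_a-x_t<x_a,$$

which is impossible because $1\le a+b-t<a$. The case $x_t>x_b$ is symmetric. Thus none of $x_1,\ldots,x_{a+b-1}$ lies in $I$.

**Maintaining a counter.** Represent a value $n\le\min(a,b)-2$ by markers holding $x_{b+n}$ and $x_{a+n}$. These are the endpoints of the arc $I+n\alpha$. Let $t=a+b$ be the next record. For $0\le j\le n$,

$$x_{t+j}\in I+n\alpha\iff x_{t+j-n}\in I\iff j=n.$$

After detecting the record, the program can therefore recognize time $t+n$. It replaces the endpoint on the side of the record by $x_{t+n}$, which restores the representation for the new pair $(a,b)$. The same observation tests whether $n=0$.

The program can also store $x_{t+n+1}$ by advancing once more. If $n\ge1$, it can store $x_{t+n-1}$ by always keeping the previous value in a spare marker. The following record is at least $\min(a,b)\ge n+2$ steps after $t$, so this work ends in time. Finitely many counters can be maintained in parallel during the same scan.

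**Changing a counter.** A *phase* lasts until a record on each side has been processed. To change $n$ to $n'=n\pm1\ge0$, maintain all existing counters for one phase. At each record $t$ of this phase, also store $x_{t+n'}$ in the appropriate member of a second pair of markers. At the end of the phase, this pair holds $x_{b+n'}$ and $x_{a+n'}$, and the program exchanges the roles of the two pairs.

Each phase increases $\min(a,b)$ by at least one, and increases a counter by at most one. The bound $n\le\min(a,b)-2$ is therefore preserved. To initialize, start from $a=b=1$ and run one phase without counters. Then $\min(a,b)\ge2$, and the endpoints of $I$ represent the value 0. This implements increment, decrement, and zero testing with finitely many markers. ∎
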